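# Sharp covering numbers for the expressivity of variational quantum algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expressivity of a variational quantum algorithm (VQA) can be measured by the covering number of its hypothesis space. The standard bounds count trainable gates or parameters, so they keep growing even when added gates are redundant. Here we show that the exponent of the covering number is exactly the Jacobian rank $D$ of the ansatz. For circuits of Pauli rotations and freely trainable gates, the covering number at accuracy $\epsilon$ is at most $(CD\|O\|/\epsilon)^D$, where $O$ is the observable. This holds for any number of gates and qudits and under any noise, and it is optimal up to the universal constant $C$. We then determine the logarithm of the covering number of the brickwork ansatz, up to constant factors, for every width, depth and Pauli observable and every accuracy below a universal constant. At constant accuracy its order saturates at $\Theta(4^N/N)$ gates on $N$ qubits, a factor $N$ earlier than the rank. We apply the results to noisy circuits, quantum neural networks and variational eigen-solvers.

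---

***Introduction.***—A variational quantum algorithm trains a parameterized circuit, the *ansatz*, with a classical optimizer [1]. Quantum neural networks (QNNs) and variational quantum eigen-solvers (VQEs) are the main examples. What such an algorithm can learn, and from how much data, depends on how many distinguishable hypotheses its ansatz contains. Du, Tu, Yuan and Tao [2] measured this by the covering number $\mathcal N(\epsilon)$. For $N_{gt}$ trainable gates, each acting on at most $k$ qudits of dimension $d$, their main theorem gives
$$
\mathcal N(\epsilon)\le \left(\frac{7N_{gt}\|O\|}{\epsilon}\right)^{d^{2k}N_{gt}}. \tag{1}
$$
They asked for tighter bounds, for lower bounds, and for the dependence on the structure of the ansatz.

These problems have been approached from several sides. Ref. [3] extended (1) to trainable channels and reused gates. For $P$ Pauli rotations, a grid on the angles gives the exponent $P$, an estimate still in use [4]. Ref. [5] obtained the exponent $N_{gt}\dim\mathfrak g$, where $\mathfrak g$ is the dynamical Lie algebra. Refs. [6–8] measure capacity by the rank of a Jacobian or Fisher information matrix, which detects redundancy but is an infinitesimal quantity. The covering estimates for algebraic sets in Ref. [9] pass from dimension to finite accuracy, at a cost that depends on the ambient dimension, here $d^{2N}$.

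As for lower bounds, Ref. [10] proved $\ln\mathcal N=\Omega(G\ln(1/\epsilon))$ for $G=\mathcal O(4^N)$ freely placed gates. Ref. [11] reports that the logarithm in the generalization bound of Ref. [3] is needed in the worst case over architectures. For brickwork circuits, Ref. [12] bounds the dimension from below, and the design bounds of Ref. [13] apply at finite accuracy with polynomial losses in $N$. We are left with the question: *What is the true covering number of a given ansatz?*

We give two answers. First, we replace the exponent in (1) by the Jacobian rank $D$, and the gate count in the base by $\mathcal O(\min\{D,N_{gt}\})$. The new exponent is exact for every ansatz in our model, and the base is optimal up to a constant. Second, for the brickwork ansatz we prove
$$
\ln\mathcal N(\epsilon)\asymp\min\{T\ln(T/\epsilon),\,4^N\ln(1/\epsilon)\},
$$
where $T$ is the size of the light cone of the observable. Here and below, $\asymp$ and $\lesssim$ hide universal constants. The first proof uses Berndtsson's theorem on Bergman kernels [14]. The second uses the coin-weighing argument of Erdős and Rényi [15].

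***Expressivity of VQAs.***—We consider circuits with $N_{gt}$ independently trainable gates of two types.

- A *rotation* is $e^{-i\theta G}$ with $\theta\in[0,2\pi)$, where the eigenvalues of $G$ differ by integers. Its *weight* is the largest such difference. Pauli rotations have weight 1.
- A *free gate* ranges over all of $SU(q)$ for some $q\le d^k$. Its weight is 1.

Rotations may share an angle, and a free gate may be used several times. Such a group counts once in $N_{gt}$, and its weights add. Let $w\ge1$ be the largest total weight. A trainable gate of any other form can be enlarged to a free gate, as in Ref. [2].

The rest of the circuit consists of an arbitrary initial state and arbitrary channels, all of which may depend on an input $x\in\mathcal X$. This includes noise and data re-uploading. With output state $\rho(\boldsymbol\theta,x)$ and parameter space $\Theta$, the hypothesis space is
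$$
\mathcal H=\{h(\boldsymbol\theta,\cdot):\boldsymbol\theta\in\Theta\},\qquad h(\boldsymbol\theta,x)=\operatorname{Tr}\big(O\rho(\boldsymbol\theta,x)\big).
$$

**Definition 1** (Covering number and rank). The covering number $\mathcal N(\mathcal H,\epsilon)$ is the smallest number of closed balls of radius $\epsilon$, centered in $\mathcal H$, that cover $\mathcal H$ in the norm $\sup_{x\in\mathcal X}|h(x)|$. The rank $D$ is the largest rank of the Jacobian of
$$
\boldsymbol\theta\mapsto\big(h(\boldsymbol\theta,x_1),\dots,h(\boldsymbol\theta,x_J)\big),
$$
over all $\boldsymbol\theta$ and all finite lists of inputs.

If the circuit is a unitary $U(\boldsymbol\theta)$ and $\mathcal X$ is the set of all input states, then $\mathcal H$ is the set of operators $U^\dagger OU$ with the operator norm. This is the set covered in the proof of (1). We assume $D\ge1$, since otherwise $\mathcal H$ is a point. The following theorem is proved in Appendix A.

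**Theorem 1.** *Let $B=\min\{D,5N_{gt}\}$ and $C=12000$. For $0<\epsilon\le\|O\|$,*
$$
\left(\frac{c_{\mathcal H}}{\epsilon}\right)^{D}\le\mathcal N(\mathcal H,\epsilon)\le\left(\frac{CwB\|O\|}{\epsilon}\right)^{D}, \tag{2}
$$
*where $c_{\mathcal H}>0$ depends on $\mathcal H$ but not on $\epsilon$.*

In the setting of (1) we have $w=1$ and $D\le(d^{2k}-1)N_{gt}$, so (2) implies (1) up to the numerical constant. The rank can be far smaller, because it reflects the positions and types of the gates, the observable and the inputs. For example, suppose that the data enter only through the initial state and that all gates lie in the group generated by $\mathfrak g$. Every derivative of $U^\dagger OU$ then has the form $U^\dagger[O,X]U$ with $X\in\mathfrak g$. Hence $D\le\dim\mathfrak g$, and (2) gives a bound independent of the depth.

The rank is also accessible in practice. By analyticity, the Jacobian on a given list of inputs has maximal rank at almost every $\boldsymbol\theta$.

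**Remark.** The factor $wB$ is necessary. For all $w$ and $D$, Appendix D gives an ansatz with $N_{gt}=D$ and $\|O\|=1$ for which $\mathcal N\ge(wD/7\epsilon)^D$ whenever $\epsilon\le1/4$.

The constant $c_{\mathcal H}$ is not uniform, so Theorem 1 does not determine the expressivity of a particular ansatz at fixed accuracy. We do this for the *brickwork ansatz* on a chain of $N$ qubits. Its $L$ layers alternate between free gates on the pairs $(1,2),(3,4),\dots$ and on the pairs $(2,3),(4,5),\dots$. All input states are allowed. The proof is in Appendix B.

**Theorem 2.** *There is a universal $\epsilon_0>0$ with the following property. Let $N,L\ge2$, and let $O$ be a non-identity Pauli string. Let $N_O$ be the number of qubits within distance $L$ of its support, and put $T=N_OL$. For $0<\epsilon\le\epsilon_0$, the brickwork ansatz satisfies*
$$
\ln\mathcal N(\mathcal H,\epsilon)\asymp\min\left\{T\ln\frac T\epsilon,\ 4^N\ln\frac1\epsilon\right\}. \tag{3}
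$$

Theorem 2 has three consequences. First, letting $\epsilon\to0$ gives $D\asymp\min\{T,4^N\}$. Second, for $T\le4^N/N$ the logarithm of the upper bound (2) has the correct order at every $\epsilon\le\epsilon_0$. In particular, each gate in the light cone contributes $\Theta(\ln T)$ bits even at constant accuracy. Third, $\ln\mathcal N$ reaches its maximal order at
$$
T\asymp\frac{4^N\ln(1/\epsilon)}{N+\ln(1/\epsilon)}.
$$
At constant accuracy this is $4^N/N$, whereas the rank saturates only at $T\asymp4^N$.

We next turn to noise. Theorem 1 already applies to any noisy circuit, with the rank of that circuit. Global depolarization can be treated exactly (Appendix C).

**Proposition 1.** *Suppose that $\rho\mapsto(1-p)\rho+p\,\mathbb I/d^N$, with $p<1$, follows each of the $N_g$ gates of a unitary circuit. Put $\gamma=(1-p)^{N_g}$. For $0<\epsilon\le\gamma\|O\|$, the noisy hypothesis space satisfies*
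$$
\mathcal N(\widetilde{\mathcal H},\epsilon)=\mathcal N(\mathcal H,\epsilon/\gamma)\le(1-p)^{N_gD}\left(\frac{CwB\|O\|}{\epsilon}\right)^D .
$$

The factor $(1-p)^{N_g}$ of Ref. [2] thus appears to the power $D$. Other noise can increase the covering number. Take two $R_Z$ gates on one qubit with $O=X$. Without noise, $\mathcal H$ is a circle. With a bit flip of probability $0<p<1/2$ between the gates, it is an annulus, and the exponent rises from 1 to 2. The corresponding effect on the Fisher rank was found in Ref. [16].

***Expressivity of quantum neural networks.***—A QNN selects $h\in\mathcal H$ from $n$ labeled examples. Write $\mathcal R(h)$ for its expected loss and $\hat{\mathcal R}(h)$ for its average loss on the examples. The cover in Theorem 1 is uniform over inputs, so it also applies when an adversary chooses the examples.

**Corollary 1.** *Let the loss take values in $[0,C_1]$ and be $L_1$-Lipschitz in the prediction. For independent, identically distributed examples, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
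$$
\mathcal R(h)-\hat{\mathcal R}(h)\le24L_1\|O\|\sqrt{\frac{D\ln(eCwB)}{n}}+3C_1\sqrt{\frac{\ln(2/\delta)}{2n}}.
$$
*There is also a randomized online learner whose expected regret against $\mathcal H$, on any sequence of $n$ examples, is at most $C_1\sqrt{\tfrac n2D\ln(CwBn)}+L_1\|O\|$.*

The proof is in Appendix C. Both bounds stay finite as the depth grows with $D$ and $w$ fixed. They therefore apply to overparameterized QNNs, which Ref. [2] left for future work.

***Expressivity of variational quantum eigen-solvers.***—For a VQE the natural object is the set $\mathcal S$ of pure states that the ansatz prepares. A cover of $\mathcal S$ in trace norm approximates the energies of all Hamiltonians at once.

**Corollary 2.** *Let $D\ge1$ be the maximal rank of the quantum Fisher information matrix. For $0<\epsilon\le1$, the trace-norm covering number of $\mathcal S$ is at most $(CwD/\epsilon)^D$, and the exponent is exact.*

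For example, take a product of unitary coupled-cluster excitations with independent amplitudes, applied to a determinant of $n_e$ electrons in $N$ spin orbitals. Then $w=2$, and the states are real, so $D\le\binom N{n_e}-1$ at any depth. One round of single and double excitations also has $D=\mathcal O(N^4)$, compared with the exponent $\mathcal O(d^{2k}N^5)$ in Ref. [2].

***Discussion and conclusions.***—We have shown that the Jacobian rank bounds the covering number at every accuracy and gives its exact exponent. For the brickwork ansatz we have also found the order of $\ln\mathcal N$ throughout its growth and saturation.

The constants $C$ and $\epsilon_0$ are not optimized, and for free gates with little redundancy (1) can be numerically smaller than (2). If a gate must be enlarged to fit our model, the exponent is exact only for the enlarged ansatz. A formula like (3) for arbitrary gate layouts remains open. It would also be interesting to know whether $\mathcal O(4^N/N)$ gates approximate every unitary to constant accuracy, which (3) permits but does not imply.

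---

## Appendix A: Proof of Theorem 1

The proof uses two lemmas. The first counts separated values of a rational map. Its bound does not involve the number of coordinates.

**Lemma 1.** *Let $p_0,\dots,p_J$ be polynomials on $\mathbb C^D$ of degree at most $\Delta$, and let $f=(p_1/p_0,\dots,p_J/p_0)$. Suppose that $z_1,\dots,z_M$ satisfy $p_0(z_i)\ne0$, $\|f(z_i)\|_\infty\le1$, and $\|f(z_i)-f(z_{i'})\|_\infty\ge1$ for $i\ne i'$. Then*
$$
M\le\big(100e(5\Delta+1)\big)^D.
$$

The second lets us parameterize a free gate and its inverse with bounded degree.

**Lemma 2.** *The space of traceless complex $q\times q$ matrices is a sum of five linear subspaces $\mathfrak n_1,\dots,\mathfrak n_5$, each consisting of matrices with square zero.*

*Proof of Theorem 1.* For the lower bound, choose $D$ inputs on which the Jacobian has rank $D$ at some point. The values on these inputs fill a cube of some side $2c_{\mathcal H}$ in $\mathbb R^D$. A ball of radius $\epsilon$ covers volume at most $(2\epsilon)^D$, which gives the claim.

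For the upper bound, normalize $\|O\|=1$. A maximal set with pairwise distances greater than $\epsilon$ is an $\epsilon$-cover. It therefore suffices to bound the size $M$ of any finite such set, say with parameters $\boldsymbol\theta_1,\dots,\boldsymbol\theta_M$. Choose finitely many inputs that witness all the separations and attain rank $D$. Let $\Phi:\Theta\to[-1,1]^J$ be the vector of values on these inputs.

*Step 1: complexification.* The space $\Theta$ is a product of circles and groups $SU(q)$. Let $\Theta_{\mathbb C}$ be the corresponding product of copies of $\mathbb C^*$ and $SL_q(\mathbb C)$, a smooth irreducible affine variety. Replacing $e^{i\theta}$ by $\zeta$ and $g^\dagger$ by $g^{-1}$ extends $\Phi$ to a regular map on $\Theta_{\mathbb C}$. Each $\zeta$ occurs with exponents in $[-w,w]$. For each free gate, $\Phi$ has degree at most $w$ in $g$ and at most $w$ in $g^{-1}$.

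The tangent spaces of $\Theta_{\mathbb C}$ along $\Theta$ are the complexifications of those of $\Theta$. Hence a holomorphic function vanishing on a nonempty open subset of $\Theta$ vanishes identically. Applying this to the Jacobian minors in a left-invariant frame shows that the maximal complex rank of $\Phi$ is $D$. The Zariski closure $V$ of $\Phi(\Theta_{\mathbb C})$ is therefore irreducible of dimension $D$.

*Step 2: reduction to $D$ variables.* Fix a point of $\Theta$ where the rank is $D$, and denote its coordinates by $\zeta^0$ and $g^0$. By Lemma 2, the complex tangent space there is spanned by the directions $\partial_\zeta$ and the directions $g^0X$ with $X$ in one of the $\mathfrak n_a$. Select $D$ of these directions with independent images, and give each a variable $z^{(b)}$.

Define a map $\sigma$ as follows. For a selected rotation put $\zeta=\zeta^0+z^{(b)}$, and keep the other rotations fixed. For each free gate put
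$$
g=g^0(I+X_1(z))\cdots(I+X_5(z)).
$$
Here $X_a(z)\in\mathfrak n_a$ is the linear combination, with coefficients $z^{(b)}$, of that gate's selected directions assigned to $\mathfrak n_a$.

Since $X_a(z)^2=0$, each factor has determinant 1 and inverse $I-X_a(z)$. If the gate has $t$ selected directions, both $g$ and $g^{-1}$ are polynomials of degree at most $\min\{t,5\}$. Consequently $f=\Phi\circ\sigma$ has the common denominator
$$
p_0=\prod_{\text{selected rotations}}(\zeta^0+z^{(b)})^w,
$$
and this denominator and all numerators have degree at most $2wB$.

The map $f$ has rank $D$ at $0$, so its image is Zariski dense in $V$. By Chevalley's theorem, the image contains a nonempty Zariski open set $V^0\subseteq V$. The complement of $\Phi^{-1}(V^0)$ is a proper subvariety of $\Theta_{\mathbb C}$. By Step 1 it has empty interior in $\Theta$. We may thus perturb the $\boldsymbol\theta_i$ within $\Theta$, keeping the strict separations, so that $\Phi(\boldsymbol\theta_i)=f(z_i)$ for some $z_i\in\mathbb C^D$ with $p_0(z_i)\neq0$.

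*Step 3: amplifying the separation.* For each pair $i\neq i'$, choose $j$ such that $a=f_j(z_i)$ and $a'=f_j(z_{i'})$ differ by more than $\epsilon$. Put
$$
\beta=\arcsin(|a-a'|/4)\in(\epsilon/4,\pi/6],
$$
and let $\nu$ be the least odd integer with $\nu\beta\ge\pi/6$. Then $\nu\beta\le\pi/2$ and $\nu<2+2\pi/(3\epsilon)\le4.1/\epsilon$.

With $\mathsf T_\nu$ the Chebyshev polynomial, consider
$$
z\mapsto \mathsf T_\nu\!\left(\frac{f_j(z)-(a+a')/2}{2}\right).
$$
This function has modulus at most 1 at all of $z_1,\dots,z_M$, because $f_j$ takes values in $[-1,1]$ there. Its values at $z_i$ and $z_{i'}$ differ by $2\sin(\nu\beta)\ge1$.

Collect these functions over all pairs, with common denominator $p_0^{\lfloor4.1/\epsilon\rfloor}$. Lemma 1 applies with $\Delta\le8.2wB/\epsilon$ and gives
$$
M\le(4200e\,wB/\epsilon)^D\le(CwB/\epsilon)^D.\qquad\square
$$

### A.1 Proof of Lemma 1

We use the following published result.

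**Lemma 3** (Ref. [14], Theorem 1.1). *Let $\varphi(t,z)$ be plurisubharmonic on $\mathbb C\times\mathbb C^D$, and set*
$$
K_t(z)=\sup\Big\{|F(z)|^2: F\text{ entire},\ \int_{\mathbb C^D}|F|^2e^{-\varphi(t,\cdot)}\le1\Big\}.
$$
*Then $\ln K_t(z)$ is plurisubharmonic in $(t,z)$ or identically $-\infty$.*

The derivation of (5) below follows Błocki and Berndtsson–Lempert [17]. Counting separated points by the trace of a reproducing kernel goes back to Landau [18].

*Proof of Lemma 1.* Assume $M\ge2$. Define
$$
v=\ln\max_{0\le j\le J}|p_j|,\qquad \varphi_0=10Dv+(D+1)\ln(1+|z|^2).
$$
Let $\mathcal A$ be the space of entire functions in $L^2(e^{-\varphi_0})$, with diagonal kernel $K_0$. It contains $p_0^{5D}$, so $K_0(z_i)>0$.

We have $e^{-\varphi_0}\ge c(1+|z|^2)^{-5D\Delta-D-1}$ for some $c>0$. Homogeneous polynomials of different degrees are orthogonal on spheres, so every $F\in\mathcal A$ is a polynomial of degree at most $5D\Delta$. Using $D^D/D!\le e^{D-1}$, we obtain
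$$
\int K_0e^{-\varphi_0}=\dim\mathcal A\le\binom{5D\Delta+D}{D}\le e^{D-1}(5\Delta+1)^D. \tag{4}
$$
The sets $U_i=\{z:p_0(z)\ne0,\ \|f(z)-f(z_i)\|_\infty<1/2\}$ are disjoint. We show that each contributes at least $e^{-1}100^{-D}$ to the integral in (4), which proves the lemma.

Fix $i$, and put
$$
E=\max_{j\ge1}|p_j-f_j(z_i)p_0|,\qquad G=\ln(E/2).
$$
Since $|f_j(z_i)|\le1$, we have $G\le v$ everywhere. Outside $U_i$ we have $|p_0|\le2E$, hence $|p_j|\le3E$, and so $G\ge v-\ln6$.

Apply Lemma 3 to the plurisubharmonic weight
$$
\varphi_t=10D\max\{v,\,G+\operatorname{Re}t\}+(D+1)\ln(1+|z|^2),
$$
which equals $\varphi_0$ at $t=0$ and is never smaller than $\varphi_0$. The function $\ln K_t(z_i)$ is finite, subharmonic in $t$, and independent of $\operatorname{Im}t$. It is therefore convex for real $t$.

As $E$ is locally Lipschitz and $E(z_i)=0$, the weight $\varphi_t$ is bounded above on the ball $|z-z_i|\le e^{-t}$, uniformly in $t\ge0$. The mean value inequality on this ball shows that $\ln K_t(z_i)-2Dt$ is bounded above for $t\ge0$. A convex function bounded above on $[0,\infty)$ is nonincreasing, so
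$$
K_t(z_i)\le e^{2Dt}K_0(z_i)\qquad(t\ge0). \tag{5}
$$

Take a unit vector $F\in\mathcal A$ with $|F(z_i)|^2=K_0(z_i)$, and set $t=\ln10$. Outside $U_i$ we have $\varphi_t\ge\varphi_0+10D\ln(10/6)$. By (5),
$$
100^{-D}\le\frac{|F(z_i)|^2}{K_t(z_i)}\le\int|F|^2e^{-\varphi_t}\le\int_{U_i}|F|^2e^{-\varphi_0}+0.6^{10D}.
$$
Finally, $|F|^2\le K_0$ and $0.6^{10}<0.0061$. Therefore
$$
\int_{U_i}K_0e^{-\varphi_0}\ge(1-0.61^D)\,100^{-D}\ge e^{-1}100^{-D}.\qquad\square
$$

### A.2 Proof of Lemma 2

*Proof.* For a subspace $W\subseteq\mathbb C^q$, let $\mathfrak n_W=\{X:\operatorname{im}X\subseteq W\subseteq\ker X\}$. Its elements have square zero and trace zero. Testing on rank-one elements shows that a matrix $A$ with $\operatorname{Tr}(AX)=0$ for all $X\in\mathfrak n_W$ preserves $W$. It thus suffices to find five subspaces that only scalar matrices preserve. Such systems are classical (cf. Ref. [19]).

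Let $W_1$ and $W_2$ be spanned by the $e_j$ with $j$ odd and even, respectively. Let $W_3$ and $W_4$ be spanned by the $e_j+e_{j+1}$ with $j<q$ odd and even, respectively. Let $W_5=\mathbb Ce_1$.

If $A$ preserves all five, subtract a scalar so that $Ae_1=0$. If $Ae_j=0$, then $Ae_{j+1}=A(e_j+e_{j+1})$ lies in one of $W_1,W_2$ and in one of $W_3,W_4$. All four such intersections are zero. By induction $A=0$. $\square$

## Appendix B: Proof of Theorem 2

Circuits in this appendix consist of single-qubit and nearest-neighbor gates on a chain. Such a circuit of depth $t$ fits into $2t$ consecutive brickwork layers. For operators or vectors, write
$$
\operatorname{dist}(A,A_0)=\min_{|\omega|=1}\|A-\omega A_0\|.
$$
For a unitary $W$, let $\operatorname{arc}(W)$ be the length of the shortest arc containing its spectrum.

The first lemma combines independent blocks.

**Lemma 4.** *Let $A_1,\dots,A_b$ be independent random Hermitian unitaries whose tensor product, extended by identities, lies in $\mathcal H$. Let $A_i'$ be independent copies, and let $\epsilon\le1/4$. Then*
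$$
\frac1{\mathcal N(\mathcal H,\epsilon)}\le\Pr\Big[\sum_i\operatorname{arc}(A_i'A_i)\le7\epsilon\Big]. \tag{6}
$$
*If $\Pr[\operatorname{dist}(A_i,A_0)\le7\epsilon/b]\le p\le1$ for every $i$ and every Hermitian unitary $A_0$, then $\mathcal N(\mathcal H,\epsilon)\ge(4p)^{-b/2}$.*

The second gives a block of maximal entropy order at small depth.

**Lemma 5.** *There are universal constants $m_0,C_0$ and $\eta_0\le1/e$ with the following property. Let $m\ge m_0$, $0<\eta\le\eta_0$ and $\ell=\ln(1/\eta)$. There is a random circuit $W$ on $m+3$ qubits, of depth at most*
$$
t(m)=C_0\,\frac{4^m}{m}\,\frac{\ell}{m+\ell},
$$
*such that $\Pr[\operatorname{dist}(W^\dagger X_1W,A_0)\le\eta]\le\eta^{4^m/4}$ for every operator $A_0$. Here $X_1$ is the Pauli $X$ on the first qubit.*

*Proof of Theorem 2.* Gates outside the backward light cone of $O$ cancel, and at most $T$ gates remain. Thus $D\le15T$, and Theorem 1 gives $\ln\mathcal N\lesssim T\ln(T/\epsilon)$. A volume comparison in the $4^N$-dimensional space of Hermitian matrices gives $\mathcal N\le(3/\epsilon)^{4^N}$. This proves the upper bound.

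For the lower bound, first let $b$ be the size of the support of $O$. Rotate each nontrivial factor to $\cos\theta\,X+\sin\theta\,Y$, with independent uniform angles. Lemma 4 applies with $p=\mathcal O(\epsilon/b)$ and gives $\ln\mathcal N\gtrsim b\ln(b/\epsilon)$. Since $N_O\le(2L+1)b$, this proves (3) when either $N$ or $L$ is bounded by a constant. We may therefore assume that both are large.

A sweep of two-qubit Clifford gates along a segment of the chain moves any non-identity Pauli string onto the last qubit. A reverse sweep then produces any other non-identity string. Put $\lambda=\min\{N,\lfloor c_0L\rfloor\}$, where the constant $c_0$ is small enough that two sweeps along $2\lambda$ qubits fit into $L/2$ layers.

Cut the chain into segments with lengths in $[\lambda,2\lambda)$, and let $b_0$ of them meet the support of $O$. Put $\eta=7\epsilon/b_0$ and $\ell=\ln(1/\eta)$. For small $\epsilon_0$ we have $\eta\le\eta_0$ and
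$$
N_O\lesssim b_0\lambda,\qquad \ell\gtrsim\ln(1/\epsilon),\qquad\ln(T/\epsilon)\lesssim\ln L+\ell. \tag{7}
$$

Let $m\ge m_0$ be the largest integer with $m+3\le\lambda$ and $4t(m)\le L$. It exists because $N$ and $L$ are large and $t(m_0)\le C_04^{m_0}$. Pack the $b_0$ segments with blocks of $m+3$ consecutive qubits. The number $b$ of blocks satisfies $b\ge b_0$ and $b\gtrsim N_O/m$.

Use the last half of the layers to conjugate $O$ into the product of $X$ on the first qubit of each block. In the first half, run independent copies of the circuit of Lemma 5 on the blocks. Since $7\epsilon/b\le\eta$, Lemma 4 gives
$$
\ln\mathcal N\ge\frac b2\left(\frac{4^m\ell}{4}-\ln4\right)\gtrsim b\,4^m\ell. \tag{8}
$$

By maximality of $m$, either $4t(m+1)>L$ or $m+3=\lambda$. In the first case, $4^m\ell/m\gtrsim L(m+\ell)$ and $m\gtrsim\ln L$. Equations (7) and (8) then give
$$
\ln\mathcal N\gtrsim N_OL(\ln L+\ell)\gtrsim T\ln(T/\epsilon).
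$$
In the second case, $L\ge4t(m)\gtrsim4^m/m^2$ rules out $m+3=\lfloor c_0L\rfloor$ for large $L$. Hence $m+3=N$, and (8) gives $\ln\mathcal N\gtrsim4^N\ln(1/\epsilon)$. $\square$

### B.1 Proof of Lemma 4

*Proof.* Put $A=\bigotimes A_i$ and $A'=\bigotimes A_i'$. A minimal cover partitions $\mathcal H$ into at most $\mathcal N$ cells of diameter at most $2\epsilon$. By the Cauchy–Schwarz inequality, $A$ and $A'$ fall in the same cell with probability at least $1/\mathcal N$. In that event $\|A'A-I\|\le2\epsilon$, so $\operatorname{arc}(A'A)\le7\epsilon<2\pi/3$.

Suppose that $s=\operatorname{arc}(W_1\otimes W_2)<2\pi/3$. The arc lengths $s_1,s_2$ of the factors are at most $s$. After a rotation, the spectrum of the product contains the angles $0$, $s_1$ and $s_1+s_2$. The largest gap between these is $2\pi-s_1-s_2$, so $s\ge s_1+s_2$. Induction on the number of factors proves (6).

On the event in (6), at least $b/2$ indices satisfy $\operatorname{arc}(A_i'A_i)\le14\epsilon/b$, and hence $\operatorname{dist}(A_i,A_i')\le7\epsilon/b$. Independence and a union bound over index sets bound the probability by $2^bp^{b/2}$. $\square$

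### B.2 Proof of Lemma 5

We need two known tools, whose short proofs we include. The first is the coin-weighing bound of Ref. [15], for integer weights.

**Lemma 6.** *For integers $Y\ge2$ and $Q\ge1$, there are vectors $g_1,\dots,g_s\in\{0,1\}^Y$, with $s\lesssim Y\min\{1,\ln(2Q)/\ln Y\}$, such that no nonzero $\kappa\in\{-Q,\dots,Q\}^Y$ is orthogonal to all of them.*

*Proof.* The standard basis gives $s=Y$. For the other bound, choose the $g_j$ independently and uniformly. At most $(2eQY/a)^a$ vectors $\kappa$ have exactly $a$ nonzero entries. By the Erdős–Littlewood–Offord inequality [20], each is orthogonal to a given $g_j$ with probability at most $\binom a{\lfloor a/2\rfloor}2^{-a}\le(a+1)^{-1/2}$. The failure probability is thus at most $\sum_{a=1}^Y2^{-a}<1$, provided that
$$
s\ge\max_{1\le a\le Y}\frac{2a\ln(4eQY/a)}{\ln(a+1)}.
$$
For $a\ge\sqrt Y$ the ratio is at most $4Y\ln(4eQ)/\ln Y$. For $a<\sqrt Y$ it is at most $3\sqrt Y\ln(4eQY)$. Both are $\mathcal O(Y\ln(2Q)/\ln Y)$. $\square$

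**Lemma 7** (Yuan, Allcock and Zhang [21]). *Every diagonal unitary on a chain of $n$ qubits has a circuit of depth $\mathcal O(2^n/n)$ without ancillas.*

*Proof.* Up to a global phase, such a unitary is a product of phase gates on parities of the input bits. It suffices to give a CNOT circuit in which every nonzero parity appears on some wire, and then to undo the CNOTs.

Call the $a=\lceil n/2\rceil$ odd wires targets and the others controls. The nonzero parities of the targets are covered by $\lceil2^a/a\rceil$ bases, namely runs of $a$ consecutive powers of a generator of $\mathbb F_{2^a}^\times$. Load each basis in turn onto the targets, using $\operatorname{poly}(n)$ gates.

For each basis, let every target run through a Gray code on the controls, and then undo the run. At step $t$, a target adds its $(\nu+1)$-th nearest control, where $2^\nu$ is the largest power of two dividing $t$. The CNOTs of one step commute, have distinct targets and have range $\mathcal O(\nu+1)$. They need depth $\mathcal O((\nu+1)^2)$, which is bounded on average over $t$.

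The total depth is $\mathcal O(2^a/a)\cdot\mathcal O(2^{n-a})$. Exchanging the roles of targets and controls produces the remaining parities. $\square$

The construction below splits an address into a short and a long part, as in Lupanov's method [22]. It then loads columns by reflections of the kind used in Ref. [23].

*Proof of Lemma 5.* Put $M=2^m$, $r=\lfloor m/4\rfloor$ and $Q=\lceil\eta^{-2}\rceil$. The qubits are, in order, a control, a flag, an $r$-bit register $y$, a work qubit, and an $(m-r)$-bit register $z$. Write $u=(y,z)$. The circuit will preserve the subspace where the work qubit is $|0\rangle$, and we restrict to it.

*Step 1: a random diagonal unitary.* Take $g_1,\dots,g_s$ from Lemma 6 with $Y=2^r$, so that $s\lesssim2^r\ell/(m+\ell)$. With independent uniform angles $\vartheta_j(z)$, define
$$
\phi(y,z)=\sum_{j=1}^sg_j(y)\vartheta_j(z),\qquad\Lambda=\operatorname{diag}(e^{i\phi(u)}).
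$$
For each $j$, compute $g_j(y)$ into the work qubit, apply Lemma 7 to the work qubit and $z$, and uncompute. General unitary synthesis [24] computes $g_j$ with $4^r\operatorname{poly}(r)=\mathcal O(2^{m-r}/m)$ gates. Hence $\Lambda$ has depth
$$
\mathcal O\!\left(\frac{s\,2^{m-r}}m\right)=\mathcal O\!\left(\frac Mm\,\frac\ell{m+\ell}\right). \tag{9}
$$

*Step 2: the state $\psi=\Lambda|+\rangle^{\otimes m}$ is spread out.* Let $\kappa(u)$ be integers in $[-Q,Q]$, not all zero. By Lemma 6, some $\vartheta_j(z)$ has a nonzero integer coefficient in $\sum_u\kappa(u)\phi(u)$. Therefore $\mathbb E\exp(i\sum_u\kappa(u)\phi(u))=0$.

It follows that a trigonometric polynomial of degree at most $Q$ in each $\phi(u)$ has the same mean as for independent uniform phases. In particular, for any set $I$ of addresses and any angles $\alpha_u$,
$$
\mathbb E\prod_{u\in I}\cos^{2Q}\frac{\phi(u)-\alpha_u}{2}=\left(\binom{2Q}Q4^{-Q}\right)^{|I|}\le\eta^{|I|}. \tag{10}
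$$

Fix any vector $v$, and let $\alpha_u$ be an argument of $v_u$. Then $|e^{i\phi(u)}-e^{i\alpha_u}|\le2|e^{i\phi(u)}-\sqrt Mv_u|$. So $\|\psi-v\|\le2\eta$ implies
$$
\sum_u\sin^2\frac{\phi(u)-\alpha_u}2\le4M\eta^2.
$$
At least $M/2$ terms are then at most $8\eta^2$. For small $\eta_0$, the corresponding factors in (10) are at least $(1-8\eta^2)^Q\ge e^{-9}$. Markov's inequality and a union bound over sets of size $M/2$ give
$$
\Pr[\|\psi-v\|\le2\eta]\le2^M(e^9\eta)^{M/2}.
$$
Now take an $\eta$-net of at most $7/\eta$ global phases. For $M\ge8$ and sufficiently small $\eta_0$,
$$
\Pr[\operatorname{dist}(\psi,v)\le\eta]\le\frac7\eta\,2^M(e^9\eta)^{M/2}\le\eta^{M/4}. \tag{11}
$$

*Step 3: loading $M$ independent states.* Number the addresses $x=1,\dots,M$, and take independent copies $\Lambda_x$ with states $\psi_x$. On the flag and data registers define
$$
|\xi_x\rangle=\frac{|0\rangle|x\rangle-|1\rangle|+\rangle^{\otimes m}}{\sqrt2},\qquad R_x=\Lambda_x\big(I-2|\xi_x\rangle\langle\xi_x|\big)\Lambda_x^\dagger.
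$$
The reflection $R_x$ fixes $|0\rangle|x'\rangle$ for $x'\ne x$. It sends $|0\rangle|x\rangle$ to $|1\rangle|\psi_x\rangle$, up to a phase. Thus $V=R_1R_2\cdots R_M$ satisfies, up to a phase,
$$
V|0\rangle|x\rangle=R_1\cdots R_{x-1}|1\rangle|\psi_x\rangle. \tag{12}
$$

Let $W$ be $V$ controlled on the first qubit. Only the middle factor of each $R_x$ needs the control, and it costs $\operatorname{poly}(m)$ gates [24]. By (9), $W$ has depth at most $t(m)$ for a suitable $C_0$. Moreover,
$$
W^\dagger X_1W=|0\rangle\langle1|\otimes V+|1\rangle\langle0|\otimes V^\dagger.
$$

If $\operatorname{dist}(W^\dagger X_1W,A_0)\le\eta$, then $\operatorname{dist}(V,V_0)\le\eta$ for the corresponding block $V_0$ of $A_0$. By (12), this forces $\operatorname{dist}(\psi_x,v_x)\le\eta$ for every $x$, where
$$
v_x=(\langle1|\otimes I)(R_1\cdots R_{x-1})^\dagger V_0|0\rangle|x\rangle.
$$
The vector $v_x$ depends only on $\Lambda_1,\dots,\Lambda_{x-1}$. Conditioning successively and applying (11) bounds the probability by $(\eta^{M/4})^M=\eta^{4^m/4}$. $\square$

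## Appendix C: Proofs of Proposition 1 and Corollaries 1 and 2

*Proof of Proposition 1.* Global depolarization commutes with every unitary channel. Hence $\tilde h=\gamma h+(1-\gamma)\operatorname{Tr}(O)/d^N$. All distances are multiplied by $\gamma$, and Theorem 1 applies at accuracy $\epsilon/\gamma$. $\square$

*Proof of Corollary 1.* Let $\hat{\mathfrak R}$ be the empirical Rademacher complexity of $\mathcal H$. With probability at least $1-\delta$, the generalization gap is at most $2L_1\hat{\mathfrak R}+3C_1\sqrt{\ln(2/\delta)/(2n)}$ for all $h$ [25]. Dudley's entropy integral [26], Theorem 1 and Jensen's inequality give
$$
\hat{\mathfrak R}\le\frac{12}{\sqrt n}\int_0^{\|O\|}\sqrt{\ln\mathcal N(\mathcal H,\epsilon)}\,d\epsilon\le12\|O\|\sqrt{\frac{D\ln(eCwB)}n}.
$$

For the online statement, run exponential weights on a cover at accuracy $\|O\|/n$. Its expected regret against the cover is at most $C_1\sqrt{(n/2)\ln\mathcal N}$ [27]. Replacing a hypothesis by its nearest center changes its total loss by at most $L_1\|O\|$. $\square$

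*Proof of Corollary 2.* Let $x$ range over Hermitian operators of norm at most 1. Append the channel that measures $\{(I\pm x)/2\}$ and records the outcome in a qubit, and take $O=Z$ on that qubit. Then $h(\boldsymbol\theta,x)=\operatorname{Tr}(x\rho(\boldsymbol\theta))$, so the norm of Definition 1 is the trace norm. The rank is that of $\boldsymbol\theta\mapsto\rho(\boldsymbol\theta)$. For pure states, the quantum Fisher information matrix is proportional to the Gram matrix of the derivatives of $\rho$, so it has the same rank. Theorem 1 gives the claim. $\square$

## Appendix D: Tightness of the base in Theorem 1

On $wD$ qubits, take all input states and
$$
U(\boldsymbol\theta)=\bigotimes_{l=1}^D\big(e^{-i\theta_lZ/2}\big)^{\otimes w},\qquad O=X^{\otimes wD}.
$$
Let $A,A'$ be the operators $U^\dagger OU$ for independent uniform parameters $\boldsymbol\theta,\boldsymbol\theta'$. Then
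$$
A'A=\bigotimes_{l=1}^D\big(e^{-i(\theta_l-\theta_l')Z}\big)^{\otimes w}.
$$
The numbers $s_l=\operatorname{arc}(e^{-i(\theta_l-\theta_l')Z})$ are independent and uniform on $[0,\pi]$. The proof of (6) does not use independence between tensor factors, so for $\epsilon\le1/4$,
$$
\frac1{\mathcal N(\mathcal H,\epsilon)}\le\Pr\Big[w\sum_ls_l\le7\epsilon\Big]\le\frac1{D!}\left(\frac{7\epsilon}{\pi w}\right)^D\le\left(\frac{7\epsilon}{wD}\right)^D.
$$
The ansatz has $D$ parameters, so this estimate and Theorem 1 show that its rank is exactly $D$. It therefore attains the upper bound (2) up to the value of $C$.
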